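# On the Global Convergence of the Jacobian Smoothing Method for Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Engelke and Kanzow showed that every accumulation point of the Jacobian smoothing method, applied to a linear program with a constraint matrix of full row rank, is a primal-dual solution. We give a short, self-contained proof for both of their smoothing functions and their entire range of parameters. It rests on the fact that the norm of the smoothed residual plus a multiple of the smoothing parameter never increases. We add two supplements. First, if the primal-dual solution is unique and is an accumulation point, and the line search constant is below $1/2$, then convergence is quadratic without any extra restriction on the smoothing parameter. Second, the residuals tend to zero whenever the linear program is solvable.

**Key Words.** Linear programs, Jacobian smoothing method, Lyapunov function, global convergence, quadratic convergence.

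## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and let $b\in\mathbb R^m$ and $c\in\mathbb R^n$. The linear program

$$\min\ c^Tx\quad\text{subject to}\quad Ax=b,\ x\ge0 \tag{1}$$

and its dual are solved precisely by the triples $w=(x,\lambda,s)$ with

$$A^T\lambda+s=c,\qquad Ax=b,\qquad x_i\ge0,\ s_i\ge0,\ x_is_i=0\quad(i=1,\dots,n). \tag{2}$$

The Jacobian smoothing method writes (2) as a nonsmooth equation $\Phi(w)=0$ and takes damped Newton steps using the Jacobian of a smooth approximation $\Phi_\tau$. It is due to Chen, Qi, and Sun [2], and was developed for complementarity problems by Kanzow and Pieper [6]. The theory in [2] assumes a bounded level set, and recent applications such as [9] still verify this hypothesis. For linear programs it may fail.

Engelke and Kanzow [3, Theorem 3.5] proved that every accumulation point nevertheless solves (2). Following [2, 6], they sort the updates of $\tau$ into two classes and derive geometric bounds on the residuals. They then analyze the stepsizes in two further cases. Our proof replaces the first part by one monotone quantity and the second by the continuity of one strict inequality.

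Both devices have precedents. Bian and Chen [1] add a multiple of the smoothing parameter to a smoothed objective in nonsmooth minimization, and locally uniform Armijo steps are familiar from Polak [7]. Our contribution is to show that these devices make the estimates just described unnecessary.

Section 2 states the method, and Section 3 proves the theorem. Sections 4 and 5 contain the two supplements, which that proof does not use. Section 6 compares the arguments. Throughout, $\|\cdot\|$ is the Euclidean norm, and inequalities between vectors hold componentwise.

## 2 Jacobian Smoothing Method

For $\tau\ge0$, let

$$\varphi_\tau(a,b):=a+b-\sqrt{p(a,b)^2+\gamma^2\tau^2}, \tag{3}$$

with one of the following two choices:

- $p(a,b)=|a-b|$ and $\gamma=2$ (the *minimum function* and its smoothing);
- $p(a,b)=\sqrt{a^2+b^2}$ and $\gamma=\sqrt2$ (the *Fischer-Burmeister function* and its smoothing).

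In either case, $\varphi_0(a,b)=0$ if and only if $a\ge0$, $b\ge0$ and $ab=0$. Define

$$\Phi_\tau(w):=\begin{pmatrix}A^T\lambda+s-c\\ Ax-b\\ \phi_\tau(x,s)\end{pmatrix},\qquad \phi_\tau(x,s):=\big(\varphi_\tau(x_i,s_i)\big)_{i=1}^n,\qquad \Psi_\tau:=\tfrac12\|\Phi_\tau\|^2,$$

and write $\Phi:=\Phi_0$ and $\Psi:=\Psi_0$. Then $\Phi$ is continuous, and its zeros are the solutions of (2). The square root in (3) is the norm of the vector $(p,\gamma\tau)$. With $\kappa:=\gamma\sqrt n$, the triangle inequality therefore gives

$$\|\Phi_\tau(w)-\Phi_{\tau'}(w)\|\le\kappa|\tau-\tau'|\qquad\text{for all } w \text{ and all }\tau,\tau'\ge0. \tag{4}$$

The following is [3, Algorithm 2.4] with termination tolerance zero, as in the analysis given there.

**Algorithm 2.1** *(Jacobian Smoothing Method)*

**(S.0)** Take any $w^0$, any $\rho,\alpha,\eta\in(0,1)$ and any $\sigma\in(0,1-\alpha)$. Put $\beta_0:=\|\Phi(w^0)\|$, $\tau_0:=\alpha\beta_0/(2\kappa)$ and $k:=0$.

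**(S.1)** Stop if $\Phi(w^k)=0$.

**(S.2)** Obtain $\Delta w^k$ from

$$\Phi'_{\tau_k}(w^k)\Delta w^k=-\Phi(w^k). \tag{5}$$

**(S.3)** Put $w^{k+1}:=w^k+t_k\Delta w^k$, where $t_k$ is the largest $t\in\{1,\rho,\rho^2,\dots\}$ with

$$\Psi_{\tau_k}(w^k+t\Delta w^k)\le\Psi_{\tau_k}(w^k)-2\sigma t\,\Psi(w^k). \tag{6}$$

**(S.4)** If

$$\|\Phi(w^{k+1})\|\le\max\big\{\eta\beta_k,\ \|\Phi(w^{k+1})-\Phi_{\tau_k}(w^{k+1})\|/\alpha\big\}, \tag{7}$$

perform an *update*: put $\beta_{k+1}:=\|\Phi(w^{k+1})\|$ and pick $0<\tau_{k+1}<\min\{\alpha\beta_{k+1}/(2\kappa),\ \tau_k/2\}$. Otherwise, keep $\beta_{k+1}:=\beta_k$ and $\tau_{k+1}:=\tau_k$.

**(S.5)** Increase $k$ by one and return to (S.1).

If $\Phi(w^{k+1})=0$, the method stops without choosing $\tau_{k+1}$. At every nonterminal iterate, we have $0<2\kappa\tau_k\le\alpha\beta_k$ and

$$\|\Phi(w^k)\|\ge\max\big\{\eta\beta_k,\ \|\Phi(w^k)-\Phi_{\tau_k}(w^k)\|/\alpha\big\}. \tag{8}$$

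Indeed, at the start and directly after an update, (8) follows from $\beta_k=\|\Phi(w^k)\|$ and (4). At all other iterates, it holds because the test (7) has just failed.

## 3 Global Convergence

We begin with the standard fact that (5) has a unique solution.

**Proposition 3.1** *For $\tau>0$, the map $\Phi_\tau$ is continuously differentiable and $\Phi_\tau'(w)$ is nonsingular for every $w$.*

**Proof.** Let $r>p(a,b)$ denote the square root in (3). The partial derivatives of $\varphi_\tau$ are $1\mp(a-b)/r$ for the first choice, and $1-a/r$ and $1-b/r$ for the second. All are continuous and positive.

Suppose that $\Phi_\tau'(w)(u,y,v)=0$. The first two blocks read $A^Ty+v=0$ and $Au=0$, so $u^Tv=0$. The third says that each $v_i$ is a negative multiple of $u_i$. Hence $u=v=0$, and $y=0$ because $A$ has rank $m$. $\square$

Next we show that a single stepsize works on a whole neighbourhood.

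**Lemma 3.2** *Let $\tau>0$, and let $\bar w$ satisfy $\Phi(\bar w)\ne0$ and $\|\Phi(\bar w)-\Phi_\tau(\bar w)\|\le\alpha\|\Phi(\bar w)\|$. Then there are $\bar t>0$ and a neighbourhood $U$ of $\bar w$ such that Step (S.3) yields $t_k\ge\bar t$ whenever $w^k\in U$ and $\tau_k=\tau$.*

**Proof.** The direction $d(w):=-\Phi_\tau'(w)^{-1}\Phi(w)$ is continuous by Proposition 3.1. At $\bar w$, we have

$$\nabla\Psi_\tau^Td=-\Phi_\tau^T\Phi=-\|\Phi\|^2+(\Phi-\Phi_\tau)^T\Phi\le-(1-\alpha)\|\Phi\|^2<-2\sigma\Psi .$$

Hence, for some power $\bar t$ of $\rho$, the strict inequality

$$\Psi_\tau(w+\bar t\,d(w))<\Psi_\tau(w)-2\sigma\bar t\,\Psi(w)$$

holds at $w=\bar w$. Both sides are continuous in $w$, so it holds on a neighbourhood of $\bar w$. $\square$

By (8), the lemma applies with $\bar w=w^k$ and $\tau=\tau_k$. Thus Algorithm 2.1 is well-defined, and we can turn to the main result.

**Theorem 3.3** *Let $\{w^k\}$ be an infinite sequence generated by Algorithm 2.1.*

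*(a) If there are infinitely many updates, then $\Phi(w^k)\to0$.*

*(b) If there are only finitely many, then $\{w^k\}$ has no accumulation point.*

*In particular, every accumulation point of $\{w^k\}$ solves (2).*

**Proof.** (a) Put

$$V_k:=\|\Phi_{\tau_k}(w^k)\|+\kappa\tau_k .$$

Using first (4) with $\tau_{k+1}\le\tau_k$, and then (6), we get

$$V_{k+1}\le\|\Phi_{\tau_k}(w^{k+1})\|+\kappa\tau_k\le V_k .$$

So $V_k$ converges to some $V\ge0$. Each update at least halves $\tau_k$. Hence $\tau_k\to0$, and $\|\Phi(w^k)\|\to V$ by (4). Since $\beta_k$ is the residual norm recorded at the latest update, also $\beta_k\to V$. Passing to the limit in (7) along the updates gives $V\le\max\{\eta V,0\}$. Thus $V=0$.

(b) Let $\tau_k=\tau>0$ and $\beta_k=\beta>0$ for all $k\ge k_0$. By (8), we have $2\Psi(w^k)\ge\eta^2\beta^2$ for these $k$, so summing (6) gives

$$\sigma\eta^2\beta^2\sum_{k\ge k_0}t_k\le\Psi_\tau(w^{k_0})<\infty. \tag{9}$$

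By (8) and continuity, an accumulation point would satisfy the hypotheses of Lemma 3.2. Then $t_k\ge\bar t>0$ for infinitely many $k$, contradicting (9). $\square$

This completes the proof of [3, Theorem 3.5].

## 4 Rate of Convergence

The local result [3, Theorem 4.4] imposes an additional bound on $\tau_{k+1}$, computed from estimates for $\Phi'_\tau-\Phi'$. Inequality (8) makes this bound unnecessary. On the other hand, one needs $\sigma<1/2$, a condition not stated there; see Example 4.2.

We use the Goldman-Tucker theorem [8, Chapter 2]: if (2) is solvable, then it has a solution with $x+s>0$.

**Theorem 4.1** *Let $\{w^k\}$ be an infinite sequence generated by Algorithm 2.1 with $\sigma<1/2$. Suppose that (2) has a unique solution $w^*$ and that $w^*$ is an accumulation point of $\{w^k\}$. Then $w^k\to w^*$ Q-quadratically.*

**Proof.** By the Goldman-Tucker theorem, exactly one of $x_i^*,s_i^*$ is positive for each $i$. Hence $p(x_i^*,s_i^*)>0$, and $\Phi_\tau(w)$ is a smooth function of $(w,\tau^2)$ near $(w^*,0)$.

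Let $\Phi'(w^*)q=0$ with $q=(u,y,v)$. Then $A^Ty+v=0$ and $Au=0$. Moreover, $v_i=0$ if $x_i^*>0$, and $u_i=0$ if $s_i^*>0$. So $w^*+tq$ solves (2) for small $t$, and uniqueness gives $q=0$. Thus $\Phi'(w^*)$ is nonsingular.

Now let $e:=\|w^k-w^*\|$ be small; all constants below are independent of $k$. By nonsingularity, $\|\Phi(w^k)\|$ lies between two positive multiples of $e$. From $2\kappa\tau_k\le\alpha\beta_k$ and (8), we get $\tau_k=O(e)$. Hence $\Phi_{\tau_k}-\Phi$ and $\Phi'_{\tau_k}-\Phi'$ are $O(e^2)$ uniformly near $w^*$, and

$$w^k+\Delta w^k-w^*=\Phi'_{\tau_k}(w^k)^{-1}\big[\Phi'_{\tau_k}(w^k)(w^k-w^*)-\Phi(w^k)\big]=O(e^2).$$

For $t=1$, the left side of (6) is therefore $O(e^4)$, while the right side is $(1-2\sigma)\Psi(w^k)+O(e^3)$. So $t_k=1$ and $\|w^{k+1}-w^*\|\le Ce^2\le e/2$ for a constant $C$, once $e$ is small enough. Some iterate is this close to $w^*$, and induction finishes the proof. $\square$

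**Example 4.2** Let $1/2\le\sigma<1-\alpha$. Take $m=n=1$, $A=b=1$, $c=0$ and the minimum function. The unique solution is $(1,0,0)$. Start at $(1,-s,s)$ with $|s|>0$ small. As above, $\tau=O(|s|)$.

A step of length $t$ preserves the form $(1,-s,s)$ and multiplies $s$ by $1-2t/D$, where

$$D=1+\frac{1-s}{\sqrt{(1-s)^2+4\tau^2}},\qquad 0<2-D=O(s^2).$$

This factor is negative and small for $t=1$, and lies in $((1-\rho)/2,1)$ for $t\le\rho$. So the sequence is infinite and bounded, and it converges to the solution by Theorem 3.3.

If $s>0$, then $0<\varphi_\tau(1,s)<\varphi_0(1,s)$, so the right side of (6) is negative for $t=1$ and the full step is rejected. Since a full step changes the sign of $s$, two full steps never occur in succession. Hence convergence is not Q-superlinear, however the $\tau_k$ are chosen in (S.4).

## 5 Solvable Linear Programs

Theorem 3.3 leaves open whether case (b) can occur for a solvable problem. We show that it cannot. Huang [5] obtained convergence under mere solvability for a different smoothing method. We borrow the comparison point used for infeasible interior-point methods [8, Chapter 6] and a shift of variables of the kind used by Hotta and Yoshise [4].

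**Theorem 5.1** *If (2) has a solution $w^*$, then $\Phi(w^k)\to0$ for every infinite sequence generated by Algorithm 2.1.*

**Proof.** By Theorem 3.3, it suffices to show that a sequence with finitely many updates would be bounded. In view of (9), we may drop finitely many iterates and renumber so that $\tau_k=\tau$ for all $k$ and $\sum_kt_k\le1/2$. Then

$$\theta_k:=\prod_{j<k}(1-t_j)\in[1/2,1].$$

The vectors $h^k:=\phi_\tau(x^k,s^k)$ are bounded by (6). Since $\varphi_\tau$ is concave and $\varphi_\tau\le\varphi_0$, equation (5) gives

$$h^{k+1}\le h^k-t_k\phi_0(x^k,s^k)\le(1-t_k)h^k,\qquad\text{hence}\qquad h^k\le\theta_kh^0. \tag{10}$$

Let $\nu:=2$ for the minimum function and $\nu:=1$ for the Fischer-Burmeister function. Put $u^k:=x^k-h^k/\nu$ and $v^k:=s^k-h^k/\nu$. Omitting the index $k$ and writing $r$ for the square root in (3) at $(x_i,s_i)$, we have in the two cases

$$(u_i,v_i)=\tfrac12(r+x_i-s_i,\ r-x_i+s_i),\qquad u_iv_i=\tau^2,$$

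and

$$(u_i,v_i)=(r-s_i,\ r-x_i),\qquad u_iv_i=\tau^2+h_i^2/2.$$

Thus $u^k,v^k>0$, and $(u^k)^Tv^k$ is bounded.

Now consider the bounded sequences

$$\bar w^k:=\theta_kw^0+(1-\theta_k)w^*,\qquad \bar u^k:=\bar x^k-h^k/\nu,\qquad \bar v^k:=\bar s^k-h^k/\nu .$$

From (10) and $x^*,s^*\ge0$, we get $\bar u^k\ge u^0/2$ and $\bar v^k\ge v^0/2$. By (5), the two affine blocks of $\Phi(w^k)$ are $\theta_k$ times those of $\Phi(w^0)$. The same is true of $\Phi(\bar w^k)$, so

$$A(x^k-\bar x^k)=0,\qquad A^T(\lambda^k-\bar\lambda^k)+s^k-\bar s^k=0. \tag{11}$$

It follows that $(u^k-\bar u^k)^T(v^k-\bar v^k)=(x^k-\bar x^k)^T(s^k-\bar s^k)=0$, and therefore

$$\tfrac12\big[(v^0)^Tu^k+(u^0)^Tv^k\big]\le(\bar v^k)^Tu^k+(\bar u^k)^Tv^k=(u^k)^Tv^k+(\bar u^k)^T\bar v^k .$$

The right side is bounded, and all vectors on the left are positive. Hence $u^k$ and $v^k$ are bounded, and so are $x^k$ and $s^k$. Finally, $\lambda^k$ is bounded by (11) and the rank assumption. $\square$

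In particular, with any positive termination tolerance, the method stops after finitely many iterations on every solvable problem (1).

## 6 Comparison with Earlier Proofs

Our proof of Theorem 3.3 shares three things with [3]: the nonsingularity of the Jacobian, the directional derivative estimate, and the distinction between finitely and infinitely many updates. It differs as follows.

- **Infinitely many updates.** The argument that [3] takes from [2, 6] splits the updates according to which term attains the maximum in (7). It proves geometric decay of $\tau_k$ and $\beta_k$ along the updates, and then transfers these bounds to the iterates in between. Here, monotonicity of $V_k$ shows at once that the residual norms converge, and (7) identifies the limit as zero. No rates are computed, and the coupling $2\kappa\tau_k\le\alpha\beta_k$ plays no part in this step.

- **Finitely many updates.** The proof in [3] distinguishes whether the stepsizes stay away from zero along a subsequence. If they do not, it bounds the inverse Jacobians, extracts a convergent subsequence of directions, and takes limits of difference quotients at rejected stepsizes. Lemma 3.2 uses one derivative at one point, and it also proves that the line search terminates.

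- **The level set estimate.** Proposition 3.4 of [3] is no longer needed. It becomes a one-line consequence of monotonicity:
$$\|\Phi(w^k)\|\le V_k\le V_0\le\beta_0+2\kappa\tau_0=(1+\alpha)\|\Phi(w^0)\|.$$

The only additional information we use is that (4) compares any two smoothing parameters, whereas [3] compares $\tau$ with zero. For the functions (3), this is just the triangle inequality and requires no further assumption.
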